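# How many iterations does surrogate variable analysis need to account for unobserved covariates?

Claude

*Autonomous unpublished manuscript*

## Summary

Iteratively reweighted surrogate variable analysis is a standard adjustment for unobserved covariates in genomic data, but it has not been known when its iterations recover them. We analyse the algorithm for one covariate of interest, Gaussian errors, a known number of factors and Grenander estimates of the local false discovery rates. There are $n$ samples and polynomially many independent genomic units, at least $n^{5/2+a}$ for some $a>0$. Loadings and nonzero effects are Gaussian, and a fraction $\epsilon$ of the effects are nonzero.

Suppose there are three or more factors, all pervasive. If $\epsilon\to0$, a fixed number $t$ of iterations leaves at least a fraction $(2/3)^t$ of the confounding bias, and there is a sharp threshold at $\log n/\log(9/4)+c\,\epsilon n$ iterations, with $c$ explicit. Below it, even the Bonferroni rule rejects almost every true null hypothesis. Above it, inference is asymptotically the same as with the covariates observed. For fixed $\epsilon$ the iterates follow a gradient flow on the time scale $n$ and can be trapped forever, whereas from a different starting value any diverging number of iterations suffices. We also find the threshold when some factors are weak, under a sparsity condition, and prove a failure result that needs neither Gaussian loadings nor the Grenander estimator.

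*Some key words:* Confounding; High-dimensional factor analysis; Iteration complexity; Local false discovery rate; Surrogate variable analysis.

## 1. Introduction

Batch, cell composition and other unrecorded variables can affect a large share of the measurements in a genomic study. For $p$ genomic units and $n$ samples, the usual model is

$$Y_{p\times n}=B_{p\times1}X_{n\times1}^{T}+L_{p\times K}C_{n\times K}^{T}+E_{p\times n},\tag{1}$$

where $X$ is observed, $C$ is not, and the aim is inference on $B=(\beta_1,\ldots,\beta_p)^T$.

One of the most widely used adjustments is the iteratively reweighted surrogate variable analysis, IRW-SVA, of Leek & Storey (2008). It weights each unit by the estimated probability that it depends on $C$ but not on $X$, recomputes the principal components, and repeats. The sva package (Leek et al., 2012) does so five times by default.

The available guarantees concern other procedures. Leek (2011) studied an unweighted singular value decomposition, and Lee et al. (2017) a direct, noniterative variant. Wang et al. (2017) proved equivalence to least squares with $C$ observed for a two-step estimator with pervasive factors. McKennan & Nicolae (2019) showed that such estimators need a shrinkage correction when factors are weak, and supplied it. Later work treats dependent samples (McKennan, 2020), many predictors (Bing et al., 2022) and generalized linear models (Du et al., 2023).

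For IRW-SVA itself the evidence is empirical. Chen et al. (2017) found that a fixed number of iterations can be inadequate under strong confounding, and added a convergence criterion. McKennan & Nicolae (2019, § 4.1) found that the method performs poorly when the strongest factors are correlated with $X$. They attributed this to its initial weights, and pointed out that no theory says when it recovers $C$.

This article gives what is, to our knowledge, the first such theory. The results concern the algorithm as run on the data, with both of its weights estimated and the same observations reused at every step. The conclusion is the reverse of that for two-step estimators. Weak factors need no correction, while strong confounding makes every fixed number of iterations insufficient. We determine the number required, including the leading constant.

The gradient flow in § 3.4 is analogous to the one for mean shift (Arias-Castro et al., 2016), and its objective resembles that of modal regression (Yao & Li, 2014). Lerman et al. (2025) proved global convergence of a reweighted principal component method for robust subspace recovery. Their weights come from a prescribed loss, whereas the weight function here is re-estimated from the current $p$-values.

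## 2. The model, the procedure and intuition

### 2.1. Notation

We write $P_U$ and $P_U^\perp$ for the orthogonal projections on to a subspace $U$ and its complement, and $U+x$ for the span of $U$ and $x$. Norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order. Put $\ell=\log n$. The symbols $\lesssim$ and $\asymp$ hide constants, $\tilde O$ also hides powers of $\ell$, and $c,c'$ are positive constants that may change between occurrences.

### 2.2. A model for the data

Write the $g$th row of (1) as

$$Y_g=X\beta_g+CL_g+\sigma_ge_g,\qquad e_g\sim N(0,I_n),$$

with any intercept already projected out. Normalize so that $X^TX=n$ and $C^TC=nI_K$, and put $x=n^{-1/2}X$ and $\Omega=n^{-1}X^TC$. The unadjusted estimate of $\beta_g$ has bias $\Omega L_g$.

Let $\mathcal C$ be the column space of $C$, let $\mathcal V=\mathcal C+x$, and let $u=P_{\mathcal C}^\perp x/\|P_{\mathcal C}^\perp x\|$. The angle $\theta_0$ between $x$ and $u$ satisfies $\sin\theta_0=\|\Omega\|$. The standardized rows are $y_g=Y_g/\sigma_g=n^{1/2}m_g+e_g$, where $m_g\in\mathcal V$.

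### 2.3. The algorithm

Adjusting for a $K$-dimensional subspace $U$ that does not contain $x$ gives

$$v=\frac{P_U^\perp x}{\|P_U^\perp x\|},\qquad \hat\beta_g=\frac{v^TY_g}{v^TX},\qquad \hat\sigma_g^2=\frac{\|P_{U+x}^\perp Y_g\|^2}{n-K-1},\qquad T_g=\frac{v^TY_g}{\hat\sigma_g}.$$

The choice $U=\mathcal C$ gives $v=u$ and the ordinary least squares quantities $\hat\beta_g^{\rm OLS}$ and $T_g^{\rm OLS}$. Let $P_g$ be the two-sided $t_{n-K-1}$ $p$-value of $T_g$. Let $Q_g$ be the $F_{K,n-K}$ $p$-value of $(n-K)\|P_UY_g\|^2/(K\|P_U^\perp Y_g\|^2)$.

From a list $P=(P_1,\ldots,P_p)$ we estimate local false discovery rates by

$${\rm fdr}_g(P)=\min\{1,\hat\pi_0/\hat f(P_g)\},\qquad \hat\pi_0=\min\big[1,\ \ell p^{-1}\#\{g:P_g>1-1/\ell\}\big].\tag{2}$$

Here $\hat\pi_0$ is the estimator of Storey (2002). The density estimate $\hat f$ is the Grenander estimator, the left derivative of the least concave majorant of the empirical distribution function, used for this purpose by Strimmer (2008).

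**Algorithm 1** (IRW-SVA).

(a) Let $U^{(0)}$ be spanned by the first $K$ right singular vectors of $YP_x^\perp$.

(b) Given $U=U^{(t)}$, compute the weights $w_g={\rm fdr}_g(P)\{1-{\rm fdr}_g(Q)\}$.

(c) Let $U^{(t+1)}$ be spanned by the first $K$ eigenvectors of $\hat S(U)=p^{-1}\sum_gw_g^2Y_gY_g^T$, and return to (b).

A superscript $(t)$ marks quantities computed from $U^{(t)}$. In particular $v^{(0)}=x$.

The sva package uses a monotonized kernel smoother in place of (2). Our sharp results are for (2), but Theorem 1 holds for any rule satisfying, for some $a>0$,

$$0\le{\rm fdr}_g(P)\le\min(1,p^{1/a}P_g^{a}),\qquad {\rm fdr}_g(P)\ge a\ \text{ whenever }P_g\ge1-a/\ell.\tag{3}$$

### 2.4. Intuition regarding Steps (b) and (c)

The algorithm has to turn $v$ from $x$ to $u$. Suppose a small angle $\theta$ remains. A null unit then has $z$-score $z\approx\theta\mu+e$, where $e$ is standard normal and $\mu$ is a loading of order $n^{1/2}$.

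These scores are widely spread, so the local false discovery rate is close to $\exp(-z^2/2)$ and the squared weight to $\exp(-z^2)$. After weighting, $z$ has variance $1/2$ and is nearly independent of $e$. Since $\theta\mu=z-e$, the weighted regression of $z$ on $\mu$ has slope $\theta(1/2)/(3/2)=\theta/3$. One step therefore removes only a third of the angle.

Nonnull units slow this further. Those whose effects happen to cancel their confounding bias look null and receive large weights. They lie near the current subspace and have leverage of order $n$, so they hold it in place. The proofs in the Appendix do not rely on this heuristic.

## 3. Theoretical results

### 3.1. Assumptions

Let $a\in(0,1/4)$ be a constant, which may be arbitrarily small. All limits are as $n\to\infty$.

*Assumption 1.* The number $K$ is fixed and known, $\|\Omega\|\le1-a$ and $p\le n^{1/a}$. The three sequences $\sigma_g$, $(\beta_g,L_g)/\sigma_g$ and $e_g$ are mutually independent, each is independent and identically distributed over $g$, and $a\le\sigma_g\le1/a$.

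*Assumption 2.* We have $p\ge n^{5/2+a}$ and $K\ge2$. The factor strengths satisfy $n/a\ge\lambda_1\ge\cdots\ge\lambda_K\ge a$ and $\lambda_2\ge n^a$. For some $\epsilon=\epsilon_n\in[0,1-a]$:

(a) with probability $\pi_0=1-\epsilon$, $\beta_g=0$ and $L_g/\sigma_g\sim N\{0,n^{-1}{\rm diag}(\lambda_1,\ldots,\lambda_K)\}$;

(b) with probability $\pi_1=\epsilon$, $(\beta_g,L_g)/\sigma_g$ is centred Gaussian, with covariance between $a$ and $1/a$ times ${\rm diag}(1,\lambda_1/n,\ldots,\lambda_K/n)$.

*Assumption 3.* We have $K\ge3$ and $\Omega\ne0$. The vector $\Omega$, the ratios $\lambda_k/n$ and the covariance in Assumption 2(b) do not depend on $n$.

Assumption 2 lets effects be correlated with loadings. It also lets $\lambda_K$ stay bounded, so the data may be only moderately informative in the sense of McKennan & Nicolae (2019). Assumption 3 makes all factors pervasive.

Call the null units group 0 and the others group 1. In group $j$, let $\Gamma_j$ be the covariance of $m_g$, so that $y_g\sim N(0,V_j)$ with $V_j=I_n+n\Gamma_j$.

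**Definition 1.** Let $t_n$ be a sequence of iteration counts, and fix a unit $g$.

(a) The algorithm *succeeds* at $t_n$ if $n^{1/2}(\hat\beta_g^{(t_n)}-\hat\beta_g^{\rm OLS})\to0$ and the ratio of their standard errors tends to 1, in probability. It *succeeds uniformly* if also $\max_h|T_h^{(t_n)}-T_h^{\rm OLS}|=O_p(n^{-c})$ for some $c>0$.

(b) It *fails* at $t_n$ if ${\rm pr}(P_g^{(t_n)}\le\alpha\mid\beta_g=0)\to1$ for every $\alpha\in(0,1)$. It *fails at the Bonferroni level* if this holds with $\alpha/p$ in place of $\alpha$.

### 3.2. A short run can leave all of the bias

Our first result imposes no parametric form on the loadings or effects.

**Theorem 1.** *Suppose Assumption 1 holds, $p\ge n^{3/2+a}$, and Algorithm 1 uses any rule satisfying (3). Suppose $\Omega$ and the law of $(\beta_g,L_g)/\sigma_g$ do not depend on $n$. Assume this law has a finite second moment and dominates a positive multiple of Lebesgue measure on a ball about $0\in\mathbb R^{K+1}$. Then for $t_n\le n^{1/4-a}$,*

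$$\hat\beta_g^{(t_n)}=\beta_g+\Omega L_g+o_p(1).$$

*Moreover, ${\rm pr}(\beta_g=0,\ \Omega L_g\ne0,\ P_g^{(t_n)}>\alpha/p)\to0$ for every $\alpha\in(0,1)$.*

The domination condition holds if an arbitrarily small fixed fraction of the units have a joint density of effects and loadings that is bounded below near the origin.

### 3.3. A sharp threshold when effects are sparse

For a unit vector $v\in\mathcal V$, let $q_j(v)=v^T\Gamma_jv$. Let $v_\theta$ be the point on the arc from $u$ to $x$ at angle $\theta$ from $u$. Let $\Delta$ be the determinant of the quadratic form $\Gamma_1$ restricted to the plane of this arc, and define

$$J(\theta)=\Delta\,q_0(v_\theta)^{1/2}q_1(v_\theta)^{-3/2}.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\epsilon\to0$.*

*(a) If $\epsilon n\to\gamma\in[0,\infty]$, define*

$$\theta_{t+1}=\theta_t-\frac12\arctan\frac{\sin2\theta_t}{2+\cos2\theta_t+2\gamma J(\theta_t)\sin^2\theta_t}.\tag{4}$$

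*Then for every fixed $t$,*

$$\hat\beta_g^{(t)}=\beta_g+r_t\,\Omega L_g+o_p(1),\qquad r_t=\frac{\sin\theta_t}{\sin\theta_0\cos(\theta_0-\theta_t)}\ge\Big(\frac23\Big)^t.$$

*(b) Let*

$$t^*=\frac{\log n}{\log(9/4)}+2\epsilon n\int_0^{\theta_0}J(\theta)\tan\theta\,{\rm d}\theta.\tag{5}$$

*For every $\delta\in(0,1)$, Algorithm 1 fails at the Bonferroni level if $t_n\le(1-\delta)t^*$, and succeeds uniformly if $t_n\ge(1+\delta)t^*$.*

*Remark 1.* The theorem includes $B=0$, so every fixed number of iterations fails even under the global null hypothesis. When $\epsilon n\to0$, the retained fraction $r_t$ depends only on $t$ and $\|\Omega\|$.

### 3.4. A fixed fraction of nonzero effects

Let $\mathcal O$ be the set of unit vectors $v\in\mathcal V$ with $v^Tx>0$ and $v\ne u$. On $\mathcal O$ define

$$\Phi(v)=\sum_{j=0}^1\pi_jq_j^{-1/2},\qquad \mathcal M(v)=\sum_{j=0}^1\pi_jq_j^{-1/2}\big(\Gamma_j-\Gamma_jvv^T\Gamma_j/q_j\big).$$

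Up to a constant, $\Phi(v)$ is the density of $v^Tm_g$ at zero, and it has a pole at $u$. With $\nabla$ the gradient on the sphere and $\mathcal M^{-1}$ the inverse on $\mathcal V\cap v^\perp$, consider

$$\dot v=\tfrac12\mathcal M(v)^{-1}\nabla\Phi(v),\qquad v(0)=x.\tag{6}$$

Let $[0,\tau^*)$ be the maximal interval on which the solution stays in $\mathcal O$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\epsilon>0$ is fixed.*

*(a) For every $\tau<\tau^*$, $\max_{t\le n\tau}\|v^{(t)}-v(t/n)\|\to0$ in probability, and Algorithm 1 fails at the Bonferroni level if $t_n\le n\tau$.*

*(b) Suppose $\tau^*<\infty$ and $v(\tau)\to u$ as $\tau\uparrow\tau^*$. Then Algorithm 1 succeeds uniformly if $t_n\ge(1+\delta)n\tau^*$ for some $\delta>0$. This case occurs for all sufficiently small $\epsilon$, given $\Omega,\Gamma_0,\Gamma_1$. It occurs for every $\epsilon<1$ if $\Gamma_0$ is a multiple of $P_{\mathcal C}$ and $\Gamma_1=\Gamma_0+\sigma_\beta^2xx^T$.*

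*(c) Suppose $x$ lies in a compact set $\mathcal K\subset\mathcal O$ and $\Phi(x)>\max_{\partial\mathcal K}\Phi$. Then Algorithm 1 fails at the Bonferroni level for every sequence $t_n$. Given any $\epsilon,\Omega,\Gamma_0$, this case occurs for some $\Gamma_1$.*

### 3.5. Factors with varying degrees of estimability

We now drop Assumption 3. The relevant quantity is the variance of the unadjusted null $z$-scores,

$$\mathcal I=x^TV_0x=1+\sum_k\lambda_k\Omega_k^2.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\epsilon\,\mathcal I^{3/2}\le n^{1/2-a}$. Let $t^*=\log\mathcal I/\log(9/4)$ and $\delta\in(0,1)$. Algorithm 1 succeeds if $t_n\to\infty$ and $t_n\ge(1+\delta)t^*$. It fails if $\mathcal I\to\infty$ and $t_n\le(1-\delta)t^*$.*

*Remark 2.* If only factors with bounded $\lambda_k$ are correlated with $X$, then $\mathcal I$ is bounded and any diverging number of iterations suffices. No shrinkage correction is needed, and $\epsilon$ may be any constant below one. For comparison, McKennan & Nicolae (2019) require $\epsilon=o(\lambda_Kn^{-3/2})$ for their estimator, although they allow nonrandom effects and loadings and a smaller $p$.

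### 3.6. A better starting value

The delay and the traps are both consequences of starting at $v=x$. They can be avoided with the random subset device of Fischler & Bolles (1981).

**Algorithm 2.**

(a) Compute $\hat{\mathcal V}=U^{(0)}+x$.

(b) Independently draw $N_n$ sets of $K$ units at random. For each set, form the candidate $U$ spanned by its vectors $P_{\hat{\mathcal V}}Y_g$.

(c) Iterate Steps (b) and (c) of Algorithm 1, starting from the candidate with the largest value of $\#\{g:|T_g|\le1\}$.

**Theorem 5.** *Under Assumptions 1–3, Algorithm 2 succeeds whenever $N_n\to\infty$ and $t_n\to\infty$.*

## 4. Numerical implications

Table 1 evaluates (4) with $\gamma=0$. These are limiting values rather than simulation results.

**Table 1.** *Fraction $r_t$ of the confounding bias left after $t$ iterations*

| $\Vert\Omega\Vert^2$ | $t=1$ | $t=2$ | $t=5$ | $t=10$ |
|---|---|---|---|---|
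| 0.1 | 0.68 | 0.46 | 0.14 | 0.019 |
| 0.3 | 0.72 | 0.51 | 0.17 | 0.023 |
| 0.5 | 0.76 | 0.57 | 0.21 | 0.030 |

The coefficient of $\epsilon n$ in (5) can be small. It is about $0.09$ when $\|\Omega\|^2=0.3$, $\Gamma_0=P_{\mathcal C}$ and $\Gamma_1=\Gamma_0+0.4^2xx^T$. For such parameters, the geometric rate should be the main obstacle with a few hundred samples. The slowing behind Theorems 1 and 3 should matter only when $\epsilon n$ is large.

## 5. Discussion

In the models above, IRW-SVA can match least squares with $C$ observed, but the number of iterations must grow with the strength of the confounding. Small changes between iterations are not evidence of success. In Theorem 3(a) the steps have size $O(1/n)$ while almost all null hypotheses are rejected. The estimate $\hat\pi_0$ is more informative, since the proof of Lemma A2 shows that it has the order of the reciprocal of the standard deviation of the null $z$-scores.

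The analysis has limits. We assumed one covariate of interest, independent units and known $K$. The sharp results use Gaussian loadings and the estimator (2), and they do not cover the package's kernel smoother. Sparse loadings would change the weights and may change the constants. The conditions $\lambda_2\ge n^a$ and $K\ge3$ ensure that the weight $1-{\rm fdr}_g(Q)$ has a negligible effect. We have not shown that they, or the lower bound on $p$, are necessary.

## Appendix: Proofs

A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. A matrix $\hat S$ is within *relative error* $\eta$ of $S$ if $(1-\eta)S\preceq\hat S\preceq(1+\eta)S$. We write $\mu_k(S)$ for the $k$th largest eigenvalue, $Z$ for a standard normal variable and $\phi$ for its density. A superscript $+$ denotes the next iterate, and $\bar v=P_{\mathcal V}v/\|P_{\mathcal V}v\|$.

### A.1. Tools

We use three standard bounds for $p$ independent and identically distributed observations.

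* **Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). If $E|\Xi|^q\le q!\,b^{q-1}$ for all integers $q\ge2$, the sample mean is within $2(bt/p)^{1/2}+bt/p$ of $E\Xi$ with probability at least $1-2e^{-t}$.
* **The relative Vapnik–Chervonenkis inequality** (Boucheron et al., 2005, Theorem 5.1). Consider a class of sets of dimension $D$. With probability tending to one, every set of probability $b$ has empirical frequency $b+O\{(bD\log p/p)^{1/2}+D\log p/p\}$.
* **Covariance concentration** (Vershynin, 2018, Theorem 4.6.1). Consider centred vectors in $\mathbb R^n$ whose whitened versions have bounded sub-Gaussian norm. If $p\ge n$, their sample second moment matrix has relative error $O\{(n/p)^{1/2}\}$ with probability at least $1-2e^{-n}$.

Let $F_p$ be the empirical distribution function of the $P_g$. The Grenander estimator satisfies $\hat f(s)=\inf_{s''<s}\sup_{s'\ge s}\{F_p(s')-F_p(s'')\}/(s'-s'')$, so

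$$\hat f(s)\ge\frac{\#\{g:s\le P_g\le s'\}}{ps'}\qquad(0<s\le s'\le1).\tag{A1}$$

In particular ${\rm fdr}_g\le pP_g$. If $P_g\ge1-1/(2\ell)$, concavity gives $\hat f(P_g)\le2\ell\{1-F_p(1-1/\ell)\}$ and $\hat f(P_g)\le2$, so ${\rm fdr}_g\ge1/2$. Thus (2) satisfies (3).

Under (3), a negligible $p$-value has a negligible local false discovery rate. This applies when $|T_g|>\ell$, because ${\rm pr}(|t_m|>r)\le(1+r^2/m)^{-m/2}$.

The next lemma is a relative perturbation bound of the kind developed by Li (1998).

**Lemma A1.** *Let $S$ be positive definite with $\mu_{K+1}(S)\le1$ and $\mu_K(S)\ge1+c$. Let $\hat S$ be within relative error $\eta=o(1)$ of $S$. The projections $\Pi,\hat\Pi$ on to their leading $K$-dimensional eigenspaces satisfy*

$$\|\hat\Pi-\Pi\|\lesssim\eta\,\mu_K(S)^{-1/2},\qquad\|S^{1/2}(\hat\Pi-\Pi)\|\lesssim\eta.$$

*Proof.* Write $\hat S=S+S^{1/2}DS^{1/2}$ with $\|D\|\le\eta$, and put $H=S^{1/2}\Pi\hat\Pi^\perp$. Each projection commutes with its own matrix, so

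$$H=S^{-1}\Pi H\hat S\hat\Pi^\perp-\Pi DS^{1/2}\hat\Pi^\perp.$$

Hence $\|H\|\le(1+\eta)(1+c)^{-1}\|H\|+O(\eta)$, and $\|H\|\lesssim\eta$. The first claim follows from $\|\hat\Pi-\Pi\|=\|\Pi\hat\Pi^\perp\|$. The second follows from $\hat\Pi-\Pi=\Pi^\perp\hat\Pi-\Pi\hat\Pi^\perp$ and $\|S^{1/2}\Pi^\perp\|\le1$. ∎

### A.2. Proof of Theorem 1

Let $U^\circ=\mathcal V\cap x^\perp$, and consider all $U$ with $\|P_U-P_{U^\circ}\|$ below a small constant. For a unit vector $f\in U$, consider the set of $y$ with

$$|v^Ty|\le a/(4\ell),\quad|f^Ty|\ge cn^{1/2},\quad\|y\|\le3n^{1/2},\quad\|P_{\mathcal V}^\perp y\|\ge n^{1/2}/2.$$

With probability at least $1/2$, the noise satisfies $|v^Te|\le2$, $|f^Te|\le2$, $\|e\|\le2n^{1/2}$ and $\|P_{\mathcal V}^\perp e\|\ge n^{1/2}/2$. Given such $e$, the first constraint puts $m$ in a slab of width of order $n^{-1/2}/\ell$ passing within $o(1)$ of the origin. For small $c$, the remaining constraints retain a fixed proportion of the intersection of this slab with a small ball. So the set has probability $\gtrsim n^{-1/2}/\ell$.

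These sets form a class of dimension $O(n)$. Since $p\ge n^{3/2+a}$, with probability tending to one each contains a fraction $\gtrsim n^{-1/2}/\ell$ of the units. For those units $\hat\sigma_g/\sigma_g\ge1/4$, so $P_g\ge1-a/\ell$. Their $F$-statistics are $\gtrsim n$, so $Q_g$ is negligible. By (3), $w_g\ge a/2$. Therefore

$$\mu_K\{\hat S(U)\}\gtrsim n^{1/2}/\ell.$$

With probability tending to one, $p^{-1}\sum_g\|y_g\|^2\lesssim n$ and $\|p^{-1}\sum_ge_ge_g^T\|\lesssim1$. For each unit, either $w_g$ is negligible or $(v^Ty_g)^2\le\ell^2\|y_g\|^2/(n-K-1)$. Thus $v^T\hat Sv\lesssim\ell^2$. Also $f^T\hat Sf\lesssim1$ for unit vectors $f\perp\mathcal V$.

Apply $\|P_{U^+}f\|^2\le f^T\hat Sf/\mu_K(\hat S)$ on $\mathcal V^\perp+v$, whose orthogonal complement is $\mathcal V\cap\bar v^\perp$. This gives

$$\|P_{U^+}-P_{\mathcal V\cap\bar v^\perp}\|=\tilde O(n^{-1/4}),\qquad\|v^+-\bar v\|=\tilde O(n^{-1/4}).$$

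The same bounds, applied to $p^{-1}P_x^\perp Y^TYP_x^\perp$ with $v=x$, put $U^{(0)}$ within $\tilde O(n^{-1/4})$ of $U^\circ$. By induction, $U^{(t)}$ is within $\tilde O\{(t+1)n^{-1/4}\}=o(1)$ of $U^\circ$ for all $t\le n^{1/4-a}$.

Hence $v^{(t_n)}=x+o_p(1)$. Since $\|Y_g\|=O_p(n^{1/2})$, the first claim follows. The second follows from $|T_g|\ge(n-K-1)^{1/2}|v^Ty_g|/\|y_g\|$, because the Bonferroni cut-off is $O(\ell^{1/2})$. ∎

### A.3. The weighted matrix, uniformly over subspaces

From now on Assumptions 1 and 2 hold. Given $U$, put

$$\zeta=\|P_{\mathcal V}^\perp P_U\|,\quad z=v^Ty,\quad s_j^2=v^TV_jv,\quad h_j=V_jv/s_j^2,\quad M_j=V_j-s_j^2h_jh_j^T.$$

In group $j$, $y$ is the sum of $h_jz$ and an independent $N(0,M_j)$ vector. We have $M_jv=0$ and

$$f^TM_jf=\min_b\,(f-bv)^TV_j(f-bv).\tag{A2}$$

Fix any small constant $a_0>0$. Call $U$ *regular* if $\zeta\le n^{-a/10}$ and $v^Tx\ge a_0$. For regular $U$, both $\|P_{\mathcal V}^\perp v\|$ and $\|P_{U+x}-P_{\mathcal V}\|$ are $O(\zeta)$, and $s_0\lesssim s_1\asymp n^{1/2}$. Put $\varpi=\pi_0/s_0+\pi_1/s_1$, so that $\varpi\asymp1/s_0$.

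**Lemma A2.** *On events of probability tending to one, the following hold uniformly over regular $U$.*

*(a) For all $g$, $\|y_g\|\le\ell n^{1/2}$ and $\hat\sigma_g/\sigma_g=1+o(1)$. For all $f\perp x$, $p^{-1}\sum_g(f^TY_g)^2\lesssim f^TV_0f$. Also $\zeta^{(0)}\lesssim n^{-3/4}$.*

*(b) For $0\le r\le\ell$,*

$$p^{-1}\#\{g:|T_g|\le r\}=\sum_j\pi_j\,{\rm pr}(s_j|Z|\le r)+O(n^{-a/6}\varpi).$$

*(c) A positive multiple of $\hat S(U)$ is within relative error*

$$\eta=\tilde O\Big\{n^{-a/2}(1+\epsilon n)^{-1/2}+\zeta^2+\prod_{k=2}^K(1+\lambda_k)^{-1/2}\Big\}$$

*of $S=\alpha_0S_0+\alpha_1S_1$, where $\alpha_j\ge0$, $\alpha_0+\alpha_1=1$ and*

$$S_j=M_j+\xi_jh_jh_j^T=(V_j^{-1}+\kappa_jvv^T)^{-1},\qquad\kappa_j=\xi_j^{-1}-s_j^{-2}\ge0.$$

*(d) These coefficients satisfy $\kappa_0=2(1-s_0^{-2})+o(1)$, $\xi_1=\tilde O(1)$ and $\alpha_1/\alpha_0=\tilde O(\epsilon s_0n^{-1/2})$. If $s_0\ge\ell$, then $\xi_j=1/2+o(1)$ for $j=0,1$, and $\alpha_1/\alpha_0=\{1+o(1)\}\pi_1s_0/(\pi_0s_1)$.*

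*Proof.* **Step 1: part (a).** Gaussian tails give $\|y_g\|\le\ell n^{1/2}$ and $\|P_{\mathcal V}^\perp y_g\|^2/n=1+o(1)$ for all $g$. Replacing $\mathcal V$ by $U+x$ changes $\hat\sigma_g/\sigma_g$ by $O(\zeta\ell)$.

The quadratic forms $V_0$ and $V_1$ are comparable on $x^\perp$. Covariance concentration therefore applies to $P_x^\perp Y_g$, with relative error $O(n^{-3/4})$. After division by $E\sigma_g^2$, its covariance is block diagonal, equal to the identity on $\mathcal V^\perp$ and at least $1+c$ on $\mathcal V\cap x^\perp$. Lemma A1 now bounds $\zeta^{(0)}$.

**Step 2: expectations for a hard threshold.** Fix a regular $U$ and $r\le\ell+1$. For a generic unit, define the events

$$\mathcal E_r=\{|T|\le r,\ |z|\le3\ell\},\qquad\mathcal E_r'=\mathcal E_r\cap\{\|P_Uy\|\ge2\ell^2\}.$$

Put $R_j=(M_j+h_jh_j^T)/s_j$. Since $M_j+h_jh_j^T\succeq(V_j^{-1}+vv^T)^{-1}$, we have $I/2\preceq s_jR_j\preceq V_j$. By the Cauchy–Schwarz inequality, in group $j$,

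$$(f^Ty)^2\le(z^2+Z^2)\,s_jf^TR_jf,\tag{A3}$$

with $Z$ independent of $z$. So a subevent of $\{|z|\le3\ell\}$ of probability $b/s_j$ contributes $\tilde O(b)f^TR_jf$ to $E_j(f^Ty)^2$, up to a negligible multiple of $\|f\|^2$.

Choose a subspace $\mathcal H\supset\mathcal V+U$ of dimension $2K+1$, and let $\varsigma^2=\|P_{\mathcal H}^\perp y\|^2/(n-K-1)$. This scaled chi-squared variable is independent of $P_{\mathcal H}y$. The projection $P_{\mathcal H}-P_{U+x}$ has rank $K$, and has norm $O(\zeta)$ on $\mathcal V$. Outside an event of negligible probability, therefore,

$$0\le\hat\sigma^2/\sigma^2-\varsigma^2\le\tilde O(n^{-1}+\zeta^2).$$

The density of $|z|$ is at most $1/s_j$. It follows that $\mathcal E_r$ and $\{|z|\le r\varsigma\}$ differ by an event of probability $\tilde O(n^{-1}+\zeta^2)/s_j$.

On $\mathcal E_r\setminus\mathcal E_r'$ we have $\|P_{U+x}y\|\le3\ell^2$. The covariance of this $(K+1)$-dimensional Gaussian vector has determinant $\gtrsim\det V_j\gtrsim s_j^2\prod_{k\ge2}(1+\lambda_k)$. So this event has probability $\tilde O\{\prod_{k\ge2}(1+\lambda_k)^{-1/2}\}/s_j$.

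Let $k_r(z)={\rm pr}(|z|\le r\varsigma\mid z)$. The matrices $E_j(1_{\{|z|\le r\varsigma\}}yy^T)$ and $E_j\{k_r(z)yy^T\}$ are block diagonal with respect to $\mathcal H$, and agree on $\mathcal H$. On $\mathcal H^\perp$ they are multiples of the identity. The multiples differ by the covariance of ${\rm pr}_j(|z|\le r\varsigma\mid\varsigma)$ with $\varsigma^2/E\varsigma^2$, which is $O\{r/(s_jn)\}$.

Combining these estimates, for $\mathcal E=\mathcal E_r$ or $\mathcal E_r'$,

$$\big|E_j\{(f^Ty)^21_{\mathcal E}\}-E_j\{(f^Ty)^2k_r(z)\}\big|\le\eta\,f^TR_jf.\tag{A4}$$

They also give ${\rm pr}_j(\mathcal E_r)={\rm pr}(s_j|Z|\le r)+\tilde O(n^{-1/2}+\zeta^2)/s_j$.

**Step 3: uniformity.** Let $R=\pi_0R_0+\pi_1R_1$, so that $R\succeq cn^{-1/2}I$. If $f^TRf=1$, then $s_0f^TR_0f\lesssim n^{1/2}$ and $s_1f^TR_1f\lesssim\min(n^{1/2}/\epsilon,n^{3/2})$. Both are $\lesssim n^{3/2}/(1+\epsilon n)$.

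By (A3) and ${\rm pr}_j(|z|\le3\ell)\le3\ell/s_j$, Bernstein's condition holds for $\sigma^2(f^Ty)^21_{\mathcal E}$ with $b=\tilde O\{n^{3/2}/(1+\epsilon n)\}$. Take $t=n\ell^2$ there. The sample mean is then within $\tilde O\{n^{-a/2}(1+\epsilon n)^{-1/2}\}$ of its expectation, except with probability $2\exp(-n\ell^2)$. With the same exceptional probability, the binomial Chernoff bound puts the frequency of $\mathcal E_r$ within $\tilde O(n^{-1/2}\varpi)$ of its expectation.

Take a union bound over an $n^{-20}$-net of regular subspaces, an $n^{-10}$-grid of thresholds and, for each subspace, a $1/4$-net of $\{f:f^TRf=1\}$ in the norm defined by $R$. There are $\exp\{O(n\ell)\}$ combinations. The last net controls the quadratic form at all $f$, at the cost of a factor 2.

For an arbitrary regular $U$, part (a) shows that each $T_g$ and $\|P_Uy_g\|$ is within $n^{-10}$ of its value at the nearest net point. On the sample we therefore have

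$$\mathcal E'_{r_-}\subset\{|T|<r,\ \|P_Uy\|\ge\ell^2\}\subset\{|T|\le r\}\subset\mathcal E_{r_+}.\tag{A5}$$

Here the outer events belong to the net point, $r_\pm=r+O(n^{-10})$ are grid values, and an event with a negative threshold is empty. These changes in $(r,v)$ alter

$$E_j\{k_r(z)yy^T\}=E_j(k_r)M_j+E_j(k_rz^2)h_jh_j^T$$

by $O(n^{-5})$. This proves (b). It also shows that, for either middle event $\mathcal E$ in (A5),

$$-\eta R\preceq\frac1{pE\sigma^2}\sum_g1_{\mathcal E}(y_g)Y_gY_g^T-\sum_j\pi_jE_j\{k_r(z)yy^T\}\preceq\eta R.\tag{A6}$$

**Step 4: the shape of the weights.** Let $P(r)$ be the $p$-value of $|T|=r$. Define $W(r)=\min[1,\hat\pi_0/\hat f\{P(r)\}]^2$ for $r\le\ell$, and $W(r)=0$ otherwise. This function is nonincreasing.

To prove a uniform limit it suffices to consider a sequence of datasets satisfying (b), and of regular subspaces, along which $s_0\to s\in[1,\infty]$. Part (b) gives $\hat\pi_0/\varpi\to1$. It also gives, locally uniformly for $b\in(0,1]$,

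$$\frac{F_p(b)-1}{\varpi}\to\Psi(b)=-2\int_0^{r(b)}\phi(z/s)\,{\rm d}z,$$

where ${\rm pr}\{|Z|>r(b)\}=b$. The function $\Psi$ is concave, with derivative $\exp\{r(b)^2(1-s^{-2})/2\}$.

The least concave majorants also converge to $\Psi$. To see this, take the tangent to $\Psi$ at $b$ and any small $b_1>0$. After being raised by $\Psi'(b)b_1+o(1)$, the tangent majorizes $(F_p-1)/\varpi$ on $[b_1,1]$ by convergence, and on $[0,b_1]$ by monotonicity. Derivatives of concave functions converge wherever the limit is differentiable. Hence

$$W(r)\to\exp\{-r^2(1-s^{-2})\}\qquad(r>0).\tag{A7}$$

For $1\le r\le\min(s_0,\ell)$, part (b) puts a fraction $\gtrsim\varpi$ of the $|T_g|$ in $[r/2,r]$. By (A1), $W(r)^{1/2}\lesssim P(r/2)$. Monotonicity then yields, for all $r$,

$$W(r)\lesssim\{\exp(-r^2/4)+\exp(-s_0^2/4)\}1_{\{r\le\ell\}}.\tag{A8}$$

**Step 5: parts (c) and (d).** If $|T_g|\le\ell$ and $\|P_Uy_g\|\ge\ell^2$, then $Q_g$ is negligible. So, up to negligible terms,

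$$W(|T_g|)1_{\{\|P_Uy_g\|\ge\ell^2\}}\le w_g^2\le W(|T_g|).$$

The function $W$ is an average of indicators of intervals $[0,r)$ or $[0,r]$ with $r\le\ell$. Put $k(z)=E\{W(|z|/\varsigma)\mid z\}$, treating $W$ as fixed. Averaging (A6) approximates $\hat S/E\sigma^2$ by $\sum_j\pi_jE_j\{k(z)yy^T\}$, with error between $-\eta R$ and $\eta R$.

By (A7), $k\gtrsim1$ on $[-1,1]$. The approximating matrix is therefore $\succeq cR$, and the error is relative. This proves (c), with $\alpha_j\propto\pi_jE_jk$ and $\xi_j=E_j(kz^2)/E_jk$. We have $\xi_j\le s_j^2$ because $k$ decreases in $|z|$, and the second expression for $S_j$ is the Sherman–Morrison formula.

Always $1/s_j\lesssim E_jk\lesssim\ell/s_j$ and $E_j(kz^2)\lesssim\ell^3/s_j$, which gives the two $\tilde O$ bounds in (d). If $s<\infty$, the limit of $\kappa_0$ follows from (A7) by dominated convergence. If $s=\infty$, then (A7) and (A8) give

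$$s_jE_jk\to2^{-1/2},\qquad s_jE_j(kz^2)\to2^{-3/2}$$

for $j=0$, since the second term in (A8) contributes $O\{s_0^3\exp(-s_0^2/4)\}$. If $s_0\ge\ell$, that term is dominated by the first, and the same limits hold for $j=1$. ∎

We work on these events from now on. Because they cover all regular subspaces, reuse of the data over any number of iterations needs no further argument.

**From subspaces to inference.** Suppose the final subspace is regular. The units are exchangeable, so the probability that unit $g$ has a given property is the expected fraction of units that have it. Lemma A2 then gives three criteria.

(i) If $s_0\to\infty$, the algorithm fails, by part (b). If $s_0\ge n^c$, it fails at the Bonferroni level, by part (b) with $r=\ell$.

(ii) If $s_0\to1$ and $v-u\to0$, it succeeds. Indeed, $n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})=f^TY_g$ with $f=v/v^Tx-u/u^Tx\perp x$, and $f^TV_0f=\|f\|^2+(s_0^2-1)/(v^Tx)^2\to0$. Part (a) controls both this difference and the standard errors.

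(iii) If $\|P_U-P_{\mathcal C}\|\lesssim n^{-1/2-c}$, it succeeds uniformly, because part (a) gives $\max_g|T_g-T_g^{\rm OLS}|\lesssim\ell^2n^{-c}$.

### A.4. Geometric convergence and the proof of Theorem 4

**Lemma A3.** *Start the iteration at a regular $U$ with $\zeta\lesssim n^{-a/6}$, and with either $v=x$ or $v=u+o(1)$. Let $s$ be the initial value of $s_0$, and suppose $\epsilon s^3\lesssim n^{1/2-a}$. Then all iterates are regular, and for some constant $\bar\rho<1$,*

$$\|v^{(t)}-u\|\lesssim\bar\rho^{\,t}+n^{-a/6},\qquad\{(s_0^{(t)})^2-1\}^{1/2}\lesssim\bar\rho^{\,t}s+n^{-a/6}.\tag{A9}$$

*If $s\to\infty$ and $\delta\in(0,1)$, then $s_0^{(t)}\to1$ for $t\ge(1+\delta)\log s/\log(3/2)$, and $s_0^{(t)}\to\infty$ for $t\le(1-\delta)\log s/\log(3/2)$.*

*Proof.* Let $\tilde u$ be the unit vector along $P_{\mathcal C}^\perp v$, and write $v=(\tilde u+\omega)\cos\theta$ with $\omega\in\mathcal C$. In the basis formed by the columns of $n^{-1/2}C$, put $\|\omega\|_\lambda^2=\sum_k\lambda_k\omega_k^2$. Then $s_0^2=1+\|\omega\|_\lambda^2\cos^2\theta$. We first analyse one step from a regular $U$ with $\cos\theta\gtrsim1$, $\tilde u=u+O(\zeta)$ and $s_0\lesssim s$.

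Since $\kappa_0\le3$ and $vv^T\preceq s_0^2V_0^{-1}$, we have $S_0\succeq I/4$ and $V_0\preceq4s_0^2S_0$. Taking $b=f^Tx/v^Tx$ in (A2) gives

$$f^TM_1f\lesssim f^TV_0f+s_0^2\|f\|^2\lesssim s_0^2f^TS_0f.$$

Also $\|h_1\|\lesssim1$. Thus $\alpha_1S_1\preceq\tilde O(\epsilon s_0^3n^{-1/2})\alpha_0S_0$. A multiple of $\hat S$ is therefore within relative error $n^{-a/6}$ of $S_0$ alone.

The matrix $S_0^{-1}=V_0^{-1}+\kappa_0vv^T$ is the identity on the complement of $\mathcal C+\tilde u$. On the $K$-dimensional space $(\mathcal C+\tilde u)\cap v^\perp$, its Rayleigh quotient is at most $1-c\cos^2\theta$. Its largest eigenvalue $\nu$ satisfies $\kappa_0\cos^2\theta\le\nu-1\le\kappa_0$. Solving the eigenvector equation shows that a corresponding eigenvector is $\tilde u+\omega'$, where

$$\omega_k'=\rho_k\omega_k,\qquad\rho_k=\frac{\nu-1}{\nu-1+\lambda_k/(1+\lambda_k)}\in[0,1-c].\tag{A10}$$

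Hence Lemma A1 applies to $S_0$. Its leading eigenspace is the orthogonal complement of $\tilde u+\omega'$ in $\mathcal C+\tilde u$.

A unit vector in that eigenspace has component at most $\|\omega'\|$ along $\tilde u$. Also, $x$ is within $O(\zeta)$ of $\mathcal C+\tilde u$. Provided $x^T(u+\omega')\gtrsim1$, the value of $\omega$ associated with the eigenspace is therefore $\{1+O(\zeta^2)\}\omega'$. Lemma A1 and $V_0\preceq4s_0^2S_0$ now give

$$\|\omega^+-\omega'\|\lesssim n^{-a/6},\qquad\|\omega^+-\omega'\|_\lambda\lesssim n^{-a/6}(1+\|\omega\|_\lambda),\qquad\zeta^+\lesssim\|\omega\|\zeta+n^{-a/6}.\tag{A11}$$

We iterate these bounds. The first gives $\omega^{(t)}=D_t\omega^{(0)}+O(n^{-a/6})$, where $D_t$ is diagonal with entries in $[0,(1-c)^t]$. For either starting condition, this keeps $\cos\theta$ and $x^T(u+\omega')$ bounded below, and keeps $v^Tx\ge\cos^2\theta_0-o(1)$. The second gives the bound on $s_0$ in (A9), so $s_0\lesssim s$. The third is a contraction after boundedly many steps, so $\zeta\lesssim n^{-a/6}$ throughout. This closes the induction and proves (A9).

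Now let $s\to\infty$, and fix a large constant $m$. Coordinates with $\lambda_k\ge m$ have $\rho_k\le2/3+O(1/m)$. The other coordinates contribute $O(m^{1/2})$ to $\|\omega\|_\lambda$. Therefore

$$\|\omega^+\|_\lambda\le\{2/3+O(1/m)\}\|\omega\|_\lambda+O(m^{1/2}).$$

For large $m$, this makes $s_0$ bounded after $(1+\delta/2)\log s/\log(3/2)$ steps. By (A10) and (A11), any further diverging number of steps sends it to 1.

Conversely, while $\|\omega\|_\lambda\ge m$ we have $\kappa_0\ge2-O(1/m)$ and $\rho_k\ge\kappa_0\cos^2\theta/(1+\kappa_0\cos^2\theta)$. This bound is always $\gtrsim1$. After a number of steps depending only on $m$, it is at least $2/3-O(1/m)$, by (A9). For large $m$, induction gives $\|\omega^{(t)}\|_\lambda\ge s^{\delta/2}$ for all $t\le(1-\delta)\log s/\log(3/2)$. ∎

Theorem 4 follows from Lemma A3 with $s=\mathcal I^{1/2}$ and criteria (i) and (ii), after passing to subsequences on which $\mathcal I$ is bounded or diverges. ∎

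We record a further consequence under Assumption 3. Suppose Lemma A3 is started with $s\le\ell$ and run for at least $c\ell$ steps. Then (A9) gives $\|\omega\|\lesssim n^{-1/2-c'}$, and $\mu_K(S_0)\gtrsim n$. The leading eigenspace of $S_0$ is within $\|\omega\|$ of $\mathcal C$. By Lemma A1, the next iterate satisfies criterion (iii). Thus

$$\text{from such a start, at least }c\ell\text{ iterations give uniform success, for any }c>0.\tag{A12}$$

### A.5. Proofs of Theorems 2 and 3

Let Assumption 3 hold, and put $\eta_*=n^{-a/3}(1+\epsilon n)^{-1/2}$. Because $K\ge3$, the error in Lemma A2(c) is at most $\eta_*+\zeta$.

Let $U$ be regular with $s_0\ge\ell$. Since $V_j^{-1}\succeq P_{\mathcal V}^\perp$, replacing $v$ by $\bar v$ in $V_j^{-1}+\kappa_jvv^T$ causes a relative error $O(\zeta)$. We make this replacement, and write $v$ for $\bar v$ in this subsection. Then $S$ is the identity on $\mathcal V^\perp$.

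Let $\nu\le v^TSv=1/2+o(1)$ be the least eigenvalue of $S$, with unit eigenvector $v'$ signed so that $v^Tv'\geq0$. Let $A$ be the least Rayleigh quotient of $S$ on $\mathcal V\cap v^\perp$. If $A\ge1+c$ and $x^Tv'\gtrsim1$, Lemma A1 gives

$$\|v^+-v'\|+\zeta^+\lesssim(\eta_*+\zeta)A^{-1/2}.\tag{A13}$$

Write $v=u\cos\theta+\bar c\sin\theta$, where $\bar c\in\mathcal C$ is a unit vector. Let $d=\bar c\cos\theta-u\sin\theta$ be the tangent direction pointing away from $u$.

**Lemma A4.** *Suppose $s_0\ge\ell$, $\theta\le\theta_0$ and $\epsilon\theta$ is below a sufficiently small constant. Put $b=\alpha_1d^TM_1d$ and*

$$\psi=\frac12\arctan\frac{\sin2\theta}{2+\cos2\theta+2b\sin^2\theta}.$$

*Then $b\asymp\epsilon n\theta$, $1+c\le A\asymp\theta^{-2}+b$, $\psi\asymp(\theta A)^{-1}$ and $\psi\le\theta/3$. Moreover,*

$$\|v'-(v\cos\psi-d\sin\psi)\|\le\{O(\epsilon\theta)+o(1)\}\psi.$$

*Proof.* We have $s_0\asymp n^{1/2}\theta$ and $\alpha_1\asymp\epsilon\theta$. By (A2), $d^TM_1d\asymp n$, which gives the order of $b$. From $V_0u=u$ and $d=v\cot\theta-u/\sin\theta$,

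$$d^Th_0=(1-s_0^{-2})\cot\theta,\qquad M_0d=\frac{h_0\cos\theta-u}{\sin\theta},\qquad d^TM_0d=\frac{1-s_0^{-2}\cos^2\theta}{\sin^2\theta}.$$

Also $\|h_0\|\lesssim1/\theta$ and $\|h_1\|\lesssim1$. Write $\doteq$ for equality up to a factor $1+O(\epsilon\theta)+o(1)$, and let subscripts denote blocks of $S$. Then

$$S_{vv}\doteq\tfrac12,\qquad S_{dv}\doteq\tfrac12\cot\theta,\qquad S_{dd}\doteq A'=\sin^{-2}\theta+\tfrac12\cot^2\theta+b.\tag{A14}$$

The remaining directions in $\mathcal V$ form $\mathcal N=\mathcal C\cap\bar c^\perp$. By (A2), $S_{\mathcal{NN}}\succeq cnI$. The identities above give $\|S_{\mathcal Nv}\|\lesssim1/\theta$ and $\|S_{\mathcal Nd}\|\lesssim A'$. Since $A'/n\lesssim s_0^{-2}+\epsilon\theta$, it follows that $A\doteq A'\ge\sin^{-2}\theta_0>1$.

Eliminate the $\mathcal N$ coordinates from $(S-\nu I)v'=0$. The three entries in (A14) change by $O\{1/(n\theta^2)\}$, $O\{A'/(n\theta)\}$ and $O(A'^2/n)$, so (A14) still holds for the resulting $2\times2$ matrix. Its smaller eigenvalue is $\nu$. The corresponding eigenvector is $(\cos\psi',-\sin\psi')$, where

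$$\tan2\psi'\doteq\cot\theta/(A'-1/2)=\tan2\psi.$$

Thus $\psi'\doteq\psi\asymp(\theta A)^{-1}$. The eliminated coordinates have norm $\lesssim(1/\theta+A'\psi)/n\lesssim\psi A'/n$, which is within the stated error.

Finally, the derivative of $\arctan\{\sin r/(2+\cos r)\}$ is $(1+2\cos r)/(5+4\cos r)\le1/3$. Hence $\psi\le\theta/3$. ∎

The conclusion of Lemma A4 transfers from $v'$ to the actual iterate $v^+$. If $\zeta\le\ell\eta_*$, the right side of (A13), divided by $\psi$, is

$$\lesssim\ell\eta_*\theta A^{1/2}\lesssim\ell\eta_*(1+\epsilon n)^{1/2}=o(1).$$

Moreover, an initial bound $\zeta\lesssim\eta_*$ persists. Inequality (A13) contracts $\zeta$ unless $A$ is below a fixed constant. Each step with such an $A$ reduces $\theta$ by a constant amount, so there are boundedly many of them.

As long as Lemma A4 applies and $v^Tx$ stays bounded below, we therefore have

$$\theta^+=\theta-\{1+O(\epsilon\theta)+o(1)\}\psi,\qquad\|\bar c^+-\bar c\|\le\{O(\epsilon\theta)+o(1)\}\psi/\theta.\tag{A15}$$

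**Proof of Theorem 2.** Here $\epsilon\theta=o(1)$ uniformly. By (A15), the total change in $\bar c$ is $o(1)$ while $\theta$ exceeds any fixed positive number. During that time the iterates stay within $o(1)$ of the arc from $x$ to $u$, and afterwards they stay close to $u$. So they remain regular.

Near the arc, with $\theta$ bounded below, $d^TM_1d=\{1+o(1)\}n\Delta/q_1$. Lemma A2(d) then gives

$$b=\{1+o(1)\}\epsilon nJ(\theta).\tag{A16}$$

Consequently $v^{(t)}-v_{\theta_t}\to0$ for fixed $t$. Substituting into $\hat\beta_g=v^TY_g/v^TX$ gives the expansion in (a). Concavity of the sine gives $r_t\ge\theta_t/\theta_0\ge(2/3)^t$.

For (b), define

$$G(\theta)=\frac{\log(n^{1/2}\theta)}{\log(3/2)}+2\epsilon n\int_0^\theta J(r)\tan r\,{\rm d}r,$$

so that $G(\theta_0)=t^*+O(1)$. We have $J(\theta)\asymp\theta$ and $\psi\asymp\theta/(1+\epsilon n\theta^3)$. Every step with $s_0\ge\ell$ therefore reduces $G$ by an amount of order one.

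Fix a large constant $m$. The reduction is $1+O(1/m)$ in each of two cases.

* If $\theta\le1/m$ and $\epsilon n\theta^3\le1/m$, then $\psi/\theta=1/3+O(1/m)$. The logarithmic term falls by $1+O(1/m)$ and the integral term by $O(1/m)$.
* If $\theta\ge1/m$ and $\epsilon n\theta^3\ge m$, then $\psi/\theta=O(1/m)$ and $2b\psi\tan\theta=1+O(1/m)$. By (A16), the integral term falls by $1+O(1/m)$ and the logarithmic term by $O(1/m)$.

Steps with $\theta<1/m$ and $\epsilon n\theta^3\ge m$ each reduce $\epsilon n\theta^3$ by an amount of order one, so there are $O(1+\epsilon n/m^3)$ of them. Over the remaining ranges of $\theta$, the variation of $G$ is bounded in terms of $m$ alone, and hence so is the number of steps. Letting $m\to\infty$ gives

$$G(\theta^{(t)})=t^*-t+o(t^*),$$

uniformly up to the first time that $s_0<\ell$.

At that time $G=O(\log\ell)$, so the time is $t^*+o(t^*)$. Since $t^*\gtrsim\ell$, (A12) gives uniform success for $t_n\ge(1+\delta)t^*$.

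If $t_n\le(1-\delta)t^*$, then $G(\theta^{(t_n)})\gtrsim\ell$. This forces either $n^{1/2}\theta\ge n^c$ or $n\theta^3\ge1$. In both cases $s_0\ge n^{c'}$, and criterion (i) applies. ∎

**Proof of Theorem 3.** Work on a compact subset of $\mathcal O$, with $a_0$ small enough to cover it, and put $\mathcal T=\mathcal V\cap v^\perp$. Lemma A2(d) gives, uniformly,

$$n^{-1}S_{\mathcal{TT}}=\mathcal M(v)/\Phi(v)+o(1),\qquad S_{\mathcal Tv}=-\nabla\Phi(v)/\{2\Phi(v)\}+o(1).$$

Thus $A\asymp n$, and $v'$ is proportional to $v-(S_{\mathcal{TT}}-\nu I)^{-1}S_{\mathcal Tv}$. Inequality (A13) keeps $\zeta\lesssim\eta_*=o(n^{-1/2})$, and gives

$$v^+=v+n^{-1}\big\{\tfrac12\mathcal M(v)^{-1}\nabla\Phi(v)+o(1)\big\}.\tag{A17}$$

The vector field is smooth on $\mathcal O$. The discrete Gronwall inequality therefore proves the approximation in (a). Failure follows from criterion (i), because $s_0\asymp n^{1/2}$.

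For (b), fix a small $\vartheta>0$. By (a), the iterates reach $\theta\le\vartheta$ within $n\tau^*$ steps. From then on (A15) applies, and each step reduces $\log\theta+n\theta^3$ by an amount of order one. So $s_0<\ell$ after a further $O(n\vartheta^3+\ell)$ steps. Choose $\vartheta$ to make this less than $\delta n\tau^*/2$, and apply (A12).

We next verify the two sufficient conditions. For small $\epsilon$, let $n\to\infty$ in Lemma A4. The vector field then equals $-d+O(\epsilon\theta)$ times a speed of order $(\epsilon\theta^2)^{-1}$. Its trajectory stays within $O(\epsilon)$ of the arc and reaches $u$ in finite time.

In the isotropic case, symmetry keeps the flow on the arc. There $q_0\propto\sin^2\theta$ and $q_1=q_0+\sigma_\beta^2\cos^2(\theta_0-\theta)$ both increase with $\theta$, so $-{\rm d}\Phi/{\rm d}\theta\gtrsim1$. The null group contributes nothing to $d^T\mathcal Md$, which is therefore bounded. Hence $\theta$ decreases at a speed bounded below.

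For (c), Sard's theorem and compactness give an interval $[b_1,b_2]$ with $b_1<b_2$, lying strictly between $\max_{\partial\mathcal K}\Phi$ and $\Phi(x)$, that contains no critical value of $\Phi$ on $\mathcal K$. By (A17), a step from $\mathcal K$ has length $O(1/n)$, and it increases $\Phi$ if $\Phi\in[b_1,b_2]$. So the iterates never leave $\mathcal K\cap\{\Phi\ge b_1\}$. There $s_0\asymp n^{1/2}$, and criterion (i) applies.

For an example, let $\mathcal K$ be a small spherical cap about $x$, and take $\Gamma_1=P_{\mathcal V}-(1-b^2)xx^T$. Then $\Phi(x)\ge\epsilon/b$, while $\Phi$ stays bounded on $\partial\mathcal K$ as $b\downarrow0$. Any sufficiently small fixed $b$ works. ∎

### A.6. Proof of Theorem 5

Lemma A2(a) gives $\|P_{\hat{\mathcal V}}-P_{\mathcal V}\|\lesssim n^{-3/4}$. Every candidate has $U+x=\hat{\mathcal V}$. So, uniformly over candidates and units, $\hat\sigma_g/\sigma_g=1+o(1)$ and $v^Ty_g=\bar v^Ty_g+o(1)$.

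Slabs in $\mathcal V$ have bounded Vapnik–Chervonenkis dimension, and $s_1\asymp n^{1/2}$ for every unit vector in $\mathcal V$. Hence, uniformly over candidates,

$$p^{-1}\#\{g:|T_g|\le1\}=\pi_0\,{\rm pr}(s_0|Z|\le1)+o_p(1).\tag{A18}$$

With probability tending to one, some draw contains only null units. For the first such draw, $n^{-1/2}P_{\hat{\mathcal V}}y_g=m_g+O_p(n^{-1/2})$, where the $K$ vectors $m_g$ are independent with a fixed nondegenerate Gaussian law on $\mathcal C$. That candidate is within $O_p(n^{-1/2})$ of $\mathcal C$, so it has $s_0=O_p(1)$.

By (A18), the selected candidate also has $s_0=O_p(1)$. Under Assumption 3 this puts it within $O_p(n^{-1/2})$ of $\mathcal C$. Lemma A3 applies to this data-dependent start, because Lemma A2 is uniform over subspaces. The bounds (A9) and criterion (ii) complete the proof. ∎
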